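\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\subopt}{\mathsf{subopt}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\primaldual}{\mathsf{primaldual}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fw}{\textnormal{\texttt{FW}}}
\DeclareMathOperator{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Reversed Convergence Rates of the Frank-Wolfe Algorithm\\ with Fixed and Adaptive Open-Loop Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
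\maketitle

\begin{abstract}
The log-adaptive step-size $\eta_t=\frac{2+\log(t+1)}{t+2+\log(t+1)}$ has been proposed as the default open-loop rule for the Frank-Wolfe algorithm (\fw), because its guarantees match those of every fixed rule $\eta_t=\frac{\ell}{t+\ell}$ up to logarithms. We ask whether the actual rates on a given instance are ordered in the same way.

We show that the order can be reversed. For every $\epsilon>0$ there is a smooth convex problem in $\R^3$ on which \emph{every} fixed $\ell\in\N_{\ge2}$ gives the rate $\Theta(t^{-\ell})$, while even the best iterate of the log-adaptive rule has error $\Omega(t^{-1-\epsilon})$. This holds from every starting point from which \fw{} does not finish in one step. Such a problem exists for each adaptive rule $\eta_t=\frac{g(t)}{t+g(t)}$ with $g$ unbounded, however slowly $g$ grows. Moreover, each $\ell\in\N_{\geq 2}$ is the unique best parameter on some semialgebraic instance.

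For the last iterate, we also obtain reversals with a strongly convex objective, and we show on a rectangle that no non-increasing sequence of step-sizes keeps up with all fixed rules.
\end{abstract}

\section{Introduction}

Given a compact convex set $\cC\subseteq\R^n$ and a smooth convex function $f\colon\cC\to\R$, we study the problem
\begin{equation}\label{eq.opt}\tag{OPT}
\min_{\xx\in\cC}f(\xx).
\end{equation}
The \emph{Frank-Wolfe algorithm} (\fw) \cite{FW56,LP66}, stated as Algorithm~\ref{alg.fw}, solves \eqref{eq.opt} through calls to a \emph{linear minimization oracle} (LMO) for $\cC$. Its step-sizes are \emph{open-loop} if they are fixed in advance and do not depend on the instance \cite{DH78}. The classical choice $\eta_t=\frac2{t+2}$ guarantees an error of $\cO(t^{-1})$ \cite{Jaggi13}.

\begin{algorithm}[h]
\caption{Frank-Wolfe algorithm (\fw)}\label{alg.fw}
\begin{algorithmic}
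\State {\bf Input:} $\xx^{(0)}\in\cC$ and step-sizes $\eta_t\in\,]0,1]$.
\For{$t=0,1,2,\dots$}
\State choose an extreme point $\vv^{(t)}$ of $\cC$ in $\argmin_{\vv\in\cC}\langle\nabla f(\xx^{(t)}),\vv\rangle$
\State $\xx^{(t+1)}\gets(1-\eta_t)\xx^{(t)}+\eta_t\vv^{(t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

The fixed rules $\eta_t=\frac\ell{t+\ell}$ converge faster than $t^{-1}$ under various additional assumptions \cite{Bach21,Pokutta26,WKP23,WPP25a}. Under the strong $(M,r)$-growth property with $r<1$, their rate is $\cO(t^{-\ell+\epsilon}+t^{-\frac1{1-r}})$, a bound that improves with $\ell$ \cite{WPP25a}. This led Wirth, Pe\~na, and Pokutta \cite{WPP25b} to the \emph{adaptive} rules
\begin{equation}\label{eq.rule}
\eta_t=\frac{g(t)}{t+g(t)},\qquad g\colon\N\to\R_{\ge2},
\end{equation}
which they study under two assumptions:
\begin{itemize}
\item[A1.] $g(t)$ is non-decreasing in $t$.
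\item[A2.] $t/g(t)$ is non-decreasing in $t$.
\end{itemize}
We call such a function $g$ \emph{admissible}. For the \emph{log-adaptive} choice $g(t)=2+\log(t+1)$, which goes back to \cite{Pokutta24}, they remove the term $t^{-\ell+\epsilon}$ at the price of logarithmic factors. Their experiments show the same ordering, and they recommend this rule as the default.

These theorems compare upper bounds. They leave open how the rules compare on a given problem:
\begin{quote}
\emph{If a fixed rule converges quickly on an instance, must the log-adaptive rule converge about as quickly on that instance? If not, is there another rule that does?}
\end{quote}
The first answer is no, and so is the second within the class of non-increasing step-sizes. Table~\ref{tab.results} summarizes the rates.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Instance & Every fixed $\ell\in\N_{\ge2}$ & Log-adaptive & This paper\\
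\midrule
Strong $(M,r)$-growth, $\R^3$ & $\Theta(t^{-\ell})$ & $\Theta((\log t/t)^{\frac1{1-r}})$ & Theorem~\ref{thm.main}\\
Strongly convex $f$, $\R^3$ & $\cO(t^{-\ell})$ & $\Omega((\log t/t)^2)$ infinitely often & Theorem~\ref{thm.sc}\\
Rectangle, $\R^2$ & $\Theta(t^{-2\ell})$ & $\Omega((\log t/t)^2)$ infinitely often & Theorem~\ref{thm.box}\\
\bottomrule
\end{tabular}
\caption{Rates for $\subopt_t$. Each row describes one instance, which depends neither on $\ell$ nor on a time horizon. In the first row, $r\in\,]0,1/2]$ is arbitrary.}\label{tab.results}
\end{table}

Earlier negative results address other comparisons. Oracle lower bounds \cite{GL26,Jaggi13,Lan13} apply to all step-sizes alike and need the dimension to grow with $t$. The low-dimensional lower bounds in \cite{CC68,HDZ26,HRP26} concern line-search and short steps, and the first of them is what separates line-search from open-loop rules in \cite{Bach21,WKP23}. Bolte, Combettes, and Pauwels \cite{BCP22} construct a counterexample for open-loop \fw, but it concerns convergence of the iterates. We know of no earlier instance on which increasing $g$ provably worsens the exponent of convergence. Our contributions are the following.
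\begin{enumerate}
\item \textbf{Reversal at every iterate:} For every unbounded admissible $g$ and every $r\in\,]0,1/2]$, we construct an instance with strong $(M,r)$-growth on which all fixed rules converge as $\Theta(t^{-\ell})$, while \eqref{eq.rule} converges as $\Theta(\eta_t^{1/(1-r)})$. No reweighting of the LMO outputs improves the latter rate. For small $r$, it is close to the rate guaranteed on arbitrary smooth convex problems.
\item \textbf{Every parameter is best somewhere:} For every $L\in\N_{\ge2}$ there is a semialgebraic instance on which the exponent of convergence equals $\ell$ for $\ell\le L$ and is as close to $1$ as desired for all $\ell>L$ and for the log-adaptive rule.
\item \textbf{Strong convexity and general step-sizes:} Reversals for the last iterate also occur for a strongly convex objective, and on a rectangle for any non-increasing step-sizes. There, the bounds for the fixed rules are uniform in the starting point.
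\end{enumerate}

Section~\ref{sec.blueprint} fixes notation and explains the constructions. Section~\ref{sec.strong} proves the first two contributions, and Sections~\ref{sec.sc} and~\ref{sec.box} prove the third.

\section{Framework and Blueprint for the Constructions}\label{sec.blueprint}

\subsection{Preliminaries}

We use the notation of \cite{WPP25b}. Thus $\subopt(\xx)=f(\xx)-\min_\cC f$ and $\gap(\xx)=\langle\nabla f(\xx),\xx-\vv\rangle$, where $\vv$ minimizes $\langle\nabla f(\xx),\cdot\rangle$ over $\cC$. A subscript $t$ denotes evaluation at $\xx^{(t)}$. The primal-dual gap $\primaldual_t=\min_{k\le t}\{f(\xx^{(t)})-f(\xx^{(k)})+\gap_k\}$ lies between $\subopt_t$ and $\gap_t$. With $D_f$ the Bregman divergence of $f$, the \emph{strong $(M,r)$-growth property} \cite{Pena23,WPP25a} requires
\[
D_f(\xx+\eta(\vv-\xx),\xx)\le\tfrac{M\eta^2}2\gap(\xx)^r
\]
for all such $\xx,\vv$ and all $\eta\in[0,1]$. We write $s_+=\max\{s,0\}$.

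For the fixed rules we will use
\begin{equation}\label{eq.fixed}
\prod_{i=1}^{t-1}(1-\eta_i)=\Theta(t^{-\ell})\qquad\text{and}\qquad(1-\eta_t)\eta_{t-1}\le\eta_t .
\end{equation}
If $\xx^*$ is optimal, then $\langle\nabla f(\xx^*),\xx^{(t)}-\xx^*\rangle$ is a lower bound on $\subopt_t$, and step $t$ retains at least a fraction $1-\eta_t$ of it. Hence $t^{-\ell}$ is the best rate available to the fixed rule whenever this quantity is positive at $t=1$.

The following standard conjugacy argument lets us prescribe the response of an LMO.

\begin{lemma}[Prescribed response]\label{lem.response}
Let $\Lambda\colon[0,1]\to[0,1/2]$ be continuous and non-decreasing with $\Lambda(0)=0$, and let
\[
\chi_\Lambda(y):=\max_{s\in[0,1]}\Big\{sy-\int_0^s\Lambda\Big\}\qquad(y\ge0).
\]
Then $\chi_\Lambda$ is convex and non-decreasing, and $0\le\chi_\Lambda(y)\le y$. For $s\in[0,1]$, we have $\chi_\Lambda(\Lambda(s))\le s\Lambda(s)$, and $\Lambda(s)$ is the unique minimizer of $\chi_\Lambda(y)-sy$ over $[0,\Lambda(1)]$. If $\Lambda$ is $\lambda$-Lipschitz, the value at $y$ exceeds the minimum by at least $(y-\Lambda(s))^2/(2\lambda)$.
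\end{lemma}
\begin{proof}
The first claims follow from the definition. By concavity in $s$, we have $\chi_\Lambda(\Lambda(s))=s\Lambda(s)-\int_0^s\Lambda$. Write $y\in[0,\Lambda(1)]$ as $y=\Lambda(s')$. Then
\[
\big(\chi_\Lambda(y)-sy\big)-\big(\chi_\Lambda(\Lambda(s))-s\Lambda(s)\big)=\int_s^{s'}\big(\Lambda(s')-\Lambda(a)\big)\,da .
\]
The integral is positive if $\Lambda(s')\ne\Lambda(s)$. In the Lipschitz case it is at least $(\Lambda(s')-\Lambda(s))^2/(2\lambda)$.
\end{proof}

\subsection{Blueprint for rate reversals}

This subsection is informal and is not used in the proofs. The main construction has three ingredients.
\begin{enumerate}
\item \emph{An absorbing cone.} On $\{|u|\le y\}$ the LMO returns the minimizer. After entering this cone, the error is multiplied by $1-\eta_t$ in each step.
\item \emph{A slowly converging oscillation.} Outside the cone, the coordinate $u$ is pushed back with strength $F^\nu$, where $F=|u|-y$ and $\nu<1$. It overshoots and jumps across the cone. An oscillation $u\mapsto-u$ requires $2(F+y)\approx\eta_tF^\nu$. This equation is solvable only if $y$ is at most a constant times $\eta_t^{1/(1-\nu)}$. We call this critical value the \emph{fold}.
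\item \emph{A lagging coordinate.} The oscillation pushes $y$ upward, which limits how fast $y$ can decrease. If $\eta_t$ decreases too quickly, then $y$ is left beyond the fold and the iterate drops into the cone.
\end{enumerate}
The relevant speed is $1/\eta_{t+1}-1/\eta_t$. It equals $1/\ell$ for a fixed rule and tends to zero when $g$ is unbounded. We tune the instance so that its critical speed also tends to zero, but more slowly.

In dynamical systems, this kind of event is called rate-induced tipping \cite{AWVC12}, and its occurrence at a fold of a slow-fast system is described in \cite{WALC11}. Stable two-cycles are known for gradient descent on convex problems \cite{MGOD25}. Halbey, Roux, and Pokutta \cite{HRP26} track a sign-alternating coordinate in rescaled variables for \fw{} with line-search. Our proofs use no results from these works.

Sections~\ref{sec.sc} and~\ref{sec.box} use a simpler effect. An adaptive rule forgets old vertices faster than any polynomial. It therefore keeps recalling a vertex that a fixed rule needs only finitely often, and each recall costs $\eta_t^2$.

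\section{Strong growth setting}\label{sec.strong}

\subsection{The instance}

Fix $r\in\,]0,1/2]$ and set
\[
p=\frac2r\ge4,\qquad\lambda=p-2,\qquad\nu=\frac1{\lambda+1},\qquad\kappa=\frac1{1-\nu}=1+\frac1\lambda\le\frac32 .
\]
Note that $(1+\nu)\kappa=\frac1{1-r}$. Let $\frac12\ge b_2\ge b_3\ge\dots\ge0$ with $b_2>0$. These numbers will be chosen in Theorem~\ref{thm.main}. For $k\ge1$ and $s\in[0,1]$, define
\[
\lambda_k=\lambda\Big(1-\frac{\kappa}{k+1/2}\Big)\in[0,\lambda[\,,\qquad\Lambda(s)=\sup_{j\ge2}\min\{\lambda_js,b_j\}.
\]
The function $\Lambda$ is non-decreasing, $\lambda$-Lipschitz, and positive on $]0,1]$, with $\Lambda(0)=0$ and $\Lambda(1)=b_2$. Since $\lambda_k$ increases with $k$,
\begin{equation}\label{eq.Lambda}
\min\{\lambda_ks,b_k\}\le\Lambda(s)\le\max\{\lambda_{k-1}s,b_k\}\qquad\text{for all }k\ge2 .
\end{equation}
The instance is
\begin{equation}\label{eq.instance}
\begin{aligned}
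f(u,y,z)&=z+\tfrac12(u-y)_+^2+\tfrac12(-u-y)_+^2,\\
\cC&=\big\{(u,y,z):\ |u|\le1,\ \ 0\le y\le b_2,\ \ \tfrac1p|u|^p+\chi_\Lambda(y)\le z\le1\big\}.
\end{aligned}
\end{equation}
For $\xx=(u,y,z)\in\cC$, let $F=(|u|-y)_+\in[0,1]$, so that $f(\xx)=z+F^2/2$. The origin is the unique minimizer.

\begin{lemma}[Oracle and growth]\label{lem.instance}
At each $\xx\in\cC$, the LMO has the unique solution
\[
\vv=(v_u,v_y,v_z)=\Big(-\sgn(u)F^\nu,\ \Lambda(F),\ \tfrac1pF^{1+\nu}+\chi_\Lambda(\Lambda(F))\Big),
\]
and $\frac1pF^{1+\nu}\le v_z\le(1+\lambda)F^{1+\nu}$. The pair $(\cC,f)$ satisfies the strong $(M,r)$-growth property for some $M>0$.
\end{lemma}
\begin{proof}
The gradient is $(\sgn(u)F,-F,1)$. The LMO therefore makes the lower bound on $z$ active, and the problem separates in $u$ and $y$. Lemma~\ref{lem.response} gives the formula and the bounds on $v_z$. The Bregman divergence of $\frac1p|\cdot|^p$ between $u$ and $v_u$ is at least $c_p|u-v_u|^p$ for some $c_p>0$. By Lemma~\ref{lem.response} and $|y-v_y|\le1$,
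\[
\gap(\xx)\ge c_p|u-v_u|^p+\tfrac1{2\lambda}|y-v_y|^p .
\]
Since $D_f(\xx+\eta(\vv-\xx),\xx)\le\eta^2\big((u-v_u)^2+(y-v_y)^2\big)$, strong growth holds with exponent $2/p=r$.
\end{proof}

Write $\xx^{(t)}=(u_t,y_t,z_t)$ and $F_t=(|u_t|-y_t)_+$. If $F_T=0$, then for all $t\ge T$,
\begin{equation}\label{eq.absorbed}
F_t=0,\qquad\xx^{(t+1)}=(1-\eta_t)\xx^{(t)},\qquad\subopt_t=\gap_t=z_t .
\end{equation}
Every admissible rule has $\eta_0=1$, so $\xx^{(1)}$ is optimal if $F_0=0$. For the rest of this section, $g$ is admissible and $F_0>0$.

\subsection{Rescaled dynamics}

For $t\ge1$, let
\[
\rho_t=\frac{\eta_t}{1-\eta_t}=\frac{g(t)}t,\qquad\sigma_t=\rho_t^\kappa,\qquad\gamma_t=\frac1{\rho_{t+1}}-\frac1{\rho_t}=\frac1{\eta_{t+1}}-\frac1{\eta_t}.
\]
Assumptions A1 and A2 give $0\le\gamma_t\le1/g(t)$. Convexity gives $(1+1/t)^\kappa\le1+(2^\kappa-1)/t\le1+2/t$, and therefore
\begin{equation}\label{eq.q}
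q_t:=(1-\eta_t)\frac{\sigma_t}{\sigma_{t+1}}=\frac{(1+\gamma_t\rho_t)^\kappa}{1+\rho_t}\le1 .
\end{equation}
The rescaled variables are
\[
\phi_t=F_t/\sigma_t,\qquad\beta_t=y_t/\sigma_t,\qquad w_t=\Lambda(F_t)/\sigma_t .
\]
Their dynamics involve the concave function $H(\phi)=\phi^\nu-\phi$, which is non-negative on $[0,1]$ and has maximum $\theta=\lambda\nu^\kappa<1$. The fold is the point
\[
\phi_*=(\nu/2)^\kappa,\qquad\beta_*=\lambda\phi_*=2^{-\kappa}\theta .
\]
It satisfies $\phi_*^\nu=2(\lambda+1)\phi_*$, $H(\phi_*)=\phi_*+2\beta_*$, and $H'(\phi_*)=1$.

We need two numerical inequalities:
\begin{equation}\label{eq.numerical}
2^{-\kappa}\le\theta\qquad\text{and}\qquad(\theta-2\beta_*)^\nu>\theta+\phi_* .
\end{equation}
The first is equivalent to $(\frac{\lambda+1}2)^{1/\lambda}\le\frac{2\lambda}{\lambda+1}$. By Bernoulli's inequality, the left side is at most $1+\frac{\lambda-1}{2\lambda}\le\frac{2\lambda}{\lambda+1}$. For the second, write $\theta-2\beta_*=a\phi_*$ with $a=2\lambda(2^{1/\lambda}-1)\in[2\log2,2]$. The inequality becomes $2(\lambda+1)a^\nu>2\lambda+1+a$, which follows from $a^\nu\ge1+\nu\log a$ and $2\log a>a-1$.

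Let $\xi=\lambda^\nu b_2^{1-\nu}$. By \eqref{eq.numerical}, we may and do take $b_2$ so small that
\begin{equation}\label{eq.xi}
\xi\le\min\{\tfrac16,1-\theta\}\qquad\text{and}\qquad(1-\kappa\xi)(\theta-2\beta_*)^\nu\ge\theta+\xi+\phi_* .
\end{equation}
Finally, let $\xi_t=\min\{\xi,\lambda\rho_t\}$. This sequence is non-increasing.

\begin{lemma}[Recursion]\label{lem.recursion}
For all $t\ge1$, we have $\phi_t\le\theta$, $\rho_tw_t\le\xi_t\phi_t^\nu$, and
\begin{equation}\label{eq.recursion}
\phi_{t+1}=q_t\big(H(\phi_t)-2\beta_t-\rho_tw_t\big)_+,\qquad\beta_{t+1}=q_t(\beta_t+\rho_tw_t).
\end{equation}
Whenever $\phi_t>0$, we also have $\phi_t+2\beta_t\le\theta+\xi\le1$.
\end{lemma}
\begin{proof}
Note that $\Lambda(s)\le\min\{\lambda s,b_2\}\le\xi s^\nu$ and $\rho_t=\sigma_t^{1-\nu}$. Hence
\[
\rho_tw_t\le\min\{\xi\phi_t^\nu,\lambda\rho_t\phi_t\}\le\xi_t\phi_t^\nu\qquad\text{whenever }\phi_t\le1 .
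\]
At $t=1$ we have $|u_1|=F_0^\nu\le1$, $y_1\le\xi|u_1|$, and $\sigma_1\ge2^\kappa$. By \eqref{eq.numerical}, $\phi_1\le\theta$ and $\phi_1+2\beta_1=(|u_1|+y_1)/\sigma_1\le\theta+\xi$.

Suppose that $\phi_t\le\theta$. The formula for $\beta_{t+1}$ follows from Lemma~\ref{lem.instance}. If $\phi_t=0$, the formula for $\phi_{t+1}$ follows from \eqref{eq.absorbed}. Otherwise $|u_t|=F_t+y_t$, so that $|u_{t+1}|/\sigma_{t+1}=q_t|\beta_t-H(\phi_t)|$ and
\[
\frac{|u_{t+1}|-y_{t+1}}{\sigma_{t+1}}=q_t\max\big\{-H(\phi_t)-\rho_tw_t,\ H(\phi_t)-2\beta_t-\rho_tw_t\big\}.
\]
The first entry is non-positive. This proves \eqref{eq.recursion}, and $\phi_{t+1}\le\theta$ follows from \eqref{eq.q}. If $\phi_{t+1}>0$, then
\begin{equation}\label{eq.sum}
\phi_{t+1}+2\beta_{t+1}=q_t\big(H(\phi_t)+\rho_tw_t\big),
\end{equation}
which is at most $\theta+\xi$.
\end{proof}

We define the time of arrival at the fold by
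\[
\tau:=\inf\{t\ge1:\beta_t>(1-3\xi_t)\beta_*\}\in\N\cup\{\infty\}.
\]

\begin{lemma}[No absorption before the fold]\label{lem.cone}
For all integers $1\le t\le\tau$, we have $0<\beta_t\le\lambda\phi_t$.
\end{lemma}
\begin{proof}
The case $t=1$ follows from $0<y_1\le\xi|u_1|$. Suppose that the claim holds for some $t<\tau$. Then $\beta_{t+1}>0$. By \eqref{eq.recursion}, it suffices to show that $H(\phi_t)-\kappa\rho_tw_t\ge(1+\kappa)\beta_t$. This follows from $G(\phi_t)\ge0$, where
\[
G(\phi):=(1-\kappa\xi_t)\phi^\nu-\phi-(1+\kappa)\beta_t .
\]
The function $G$ is concave and $\phi_t\in[\beta_t/\lambda,\ \theta+\xi-2\beta_t]$, so we check the two endpoints.
\begin{enumerate}
\item Let $\phi=\beta_t/\lambda$. Since $t<\tau$ and $\kappa^2\le3$, we have $\phi\le(1-3\xi_t)\phi_*\le(1-\kappa\xi_t)^\kappa\phi_*$. Therefore
\[
(1-\kappa\xi_t)\phi^\nu\ge\phi_*^{\nu-1}\phi=2(\lambda+1)\phi=\phi+(1+\kappa)\beta_t .
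\]
\item Let $\phi=\theta+\xi-2\beta_t$. Since $\beta_t\le\beta_*$, condition \eqref{eq.xi} gives
\[
G(\phi)=(1-\kappa\xi_t)\phi^\nu-\theta-\xi-\beta_t/\lambda\ge(1-\kappa\xi)(\theta-2\beta_*)^\nu-\theta-\xi-\phi_*\ge0 .\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Behavior at the fold}

Let $e_t=\beta_*-\beta_t$ and $c=\nu(1-\nu)/2$. Since $H''\le-2c$ on $]0,1]$, expanding $H$ at $\phi_*$ in \eqref{eq.recursion} gives
\begin{equation}\label{eq.fast}
\phi_{t+1}\le\big(\phi_t+2e_t-c(\phi_t-\phi_*)^2\big)_+ .
\end{equation}
Suppose that $\phi_t>0$ and $\rho_t\le1$. Then $\beta_t\le1$, $w_t\le\lambda$, and $q_t=1-(1-\kappa\gamma_t)\rho_t+\cO(\rho_t^2)$. Hence there is a constant $K>0$, depending only on $r$, such that for all such $t$,
\begin{equation}\label{eq.slow}
\big|e_{t+1}-e_t-\rho_t\big((1-\kappa\gamma_t)\beta_t-w_t\big)\big|\le K\rho_t^2\qquad\text{and}\qquad|e_{t+1}-e_t|\le K\rho_t .
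\end{equation}

\begin{lemma}[Fast variable]\label{lem.fast}
Let $\epsilon\in\,]0,1]$, $\delta=c\epsilon^2/4$, $N=\lceil1/\delta\rceil$, and $t\ge1$. If $\phi_i>0$ and $e_i\le\delta$ for all $i\in\{t,\dots,t+N\}$, then $\phi_t>\phi_*-\epsilon$ and $\phi_{t+N}\le\phi_*+2\epsilon$.
\end{lemma}
\begin{proof}
By \eqref{eq.fast}, each of these $N$ steps increases $\phi_i$ by at most $2\delta\le\epsilon$, and decreases it by at least $2\delta$ if $|\phi_i-\phi_*|\ge\epsilon$. Since $\phi_i\in\,]0,1]$, the latter cannot occur in all $N$ steps. This excludes $\phi_t\le\phi_*-\epsilon$. It also shows that some $\phi_i$ is below $\phi_*+\epsilon$. From then on, the bound $\phi_*+2\epsilon$ is preserved.
\end{proof}

The next lemma is the core of the argument. Its first part says that a rule with large $g$ cannot reach the fold early. Its second part says that a fixed rule that reaches the fold is absorbed.

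\begin{lemma}[Arrival at the fold]\label{lem.fold}
For each integer $k\ge2$ there is $\bar\rho_k>0$, depending only on $r$ and $k$, such that the following holds whenever $\tau<\infty$ and $\rho_\tau\le\bar\rho_k$.
\begin{enumerate}
\item[(a)] If $g(\tau-1)\ge k$, then $\sigma_\tau\le8b_k/\beta_*$.
\item[(b)] If $g\equiv k$, then $F_t=0$ for some $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu=1-\kappa/k\in[\frac14,1[$ and $W=\mu\beta_*$. Then $\lambda_{k-1}\phi_*<W<\lambda_k\phi_*$. Fix $\epsilon\in\,]0,\frac1{4k}]$ with
\begin{equation}\label{eq.margin}
\lambda_{k-1}(\phi_*+2\epsilon)\le(1-\epsilon)W\qquad\text{and}\qquad\lambda_k(\phi_*-\epsilon)\ge(1+\epsilon)W .
\end{equation}
Take $\delta$ and $N$ from Lemma~\ref{lem.fast}, and let $\alpha=\min\{\epsilon,\delta/(8Kk)\}$. Below we repeatedly assume that $\rho_\tau$ is small, and hence that $\tau\ge2/\rho_\tau$ is large. These finitely many requirements, and all implied constants, depend only on $r$ and $k$. They define $\bar\rho_k$.

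By A1 and A2, $\rho_\tau\le\rho_t\le2\rho_\tau$ for $\tau/2\le t\le\tau$. By Lemma~\ref{lem.cone}, $\phi_t>0$ for $1\le t\le\tau$. By the definition of $\tau$,
\begin{equation}\label{eq.first}
e_\tau<3\lambda\beta_*\rho_\tau\qquad\text{and}\qquad e_t>\max\{e_\tau,0\}\quad\text{for }1\le t<\tau .
\end{equation}

\emph{Step 1: drift before arrival.} Suppose that $3\tau/4\le t<\tau$, $g(t)\ge k$, and $e_t\le\delta/2$. By \eqref{eq.slow}, $e_i\le\delta$ for $t-N\le i\le t$. Lemma~\ref{lem.fast} gives $\phi_t\le\phi_*+2\epsilon$. By \eqref{eq.Lambda} and \eqref{eq.margin}, $w_t\le\max\{(1-\epsilon)W,b_k/\sigma_t\}$. Moreover, $(1-\kappa\gamma_t)\beta_t\ge\mu\beta_t\ge W-e_t$. Thus \eqref{eq.slow} yields
\begin{equation}\label{eq.drift}
e_{t+1}\ge(1-\rho_t)e_t+\rho_t\Big(\min\Big\{\epsilon W,\ W-\frac{b_k}{\sigma_t}\Big\}-2K\rho_\tau\Big).
\end{equation}

\emph{Step 2: proof of (a).} By \eqref{eq.slow} and \eqref{eq.first}, $e_{\tau-1}=\cO(\rho_\tau)$, so \eqref{eq.drift} applies at $t=\tau-1$. Suppose that $b_k/\sigma_\tau\le(1-\epsilon)W$. Since $\sigma_{\tau-1}\ge\sigma_\tau$, we obtain
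\[
e_\tau\ge e_{\tau-1}+\rho_{\tau-1}\big(\epsilon W-\cO(\rho_\tau)\big)>e_{\tau-1},
\]
contrary to \eqref{eq.first}. Hence $b_k/\sigma_\tau>(1-\epsilon)W\ge\beta_*/8$.

\emph{Step 3: a fixed rule arrives with positive speed.} From now on, $g\equiv k$, so $\rho_t=k/t$ and $\gamma_t=1/k$. We claim that
\begin{equation}\label{eq.transversal}
b_k/\sigma_\tau\ge(1+\alpha/16)W .
\end{equation}
Suppose not. Let $n=\lfloor\alpha\tau\rfloor\ge\alpha\tau/2$, and let $t=\tau-j$ with $1\le j\le n$. Then $t\geq3\tau/4$ and $e_t\le e_\tau+2K\alpha k\le\delta/2$, so \eqref{eq.drift} applies. Furthermore,
\[
\frac{b_k}{\sigma_t}=\Big(1-\frac j\tau\Big)^\kappa\frac{b_k}{\sigma_\tau}\le\Big(1-\frac j\tau+\frac\alpha{16}\Big)W .
\]
As $j/\tau\le\epsilon$, the minimum in \eqref{eq.drift} is at least $(j/\tau-\alpha/16)W$. Iterating from $e_{\tau-n}>0$ gives
\[
e_\tau\ge\sum_{j=1}^n\omega_j\Big(\frac{jW}\tau-\frac{\alpha W}{16}-2K\rho_\tau\Big),\qquad\omega_j=\rho_{\tau-j}\prod_{i=1}^{j-1}(1-\rho_{\tau-i}).
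\]
Since $2n\rho_\tau\le2\alpha k\le\frac12$, all $\omega_j$ lie in $[\rho_\tau/2,2\rho_\tau]$. Using $\sum_{j\le n}j\ge n\alpha\tau/2$, we get
\[
e_\tau\ge n\rho_\tau\Big(\frac{\alpha W}4-\frac{\alpha W}8-4K\rho_\tau\Big)\ge\frac{\alpha^2kW}{32}.
\]
For small $\rho_\tau$, this contradicts \eqref{eq.first}.

\emph{Step 4: proof of (b).} Suppose that $\phi_t>0$ for all $t$, and let $m=\alpha W/32$. Consider any $t\ge\tau$ with $e_t\le\delta/2$, such as $t=\tau$. By \eqref{eq.slow}, $e_i\le\delta$ for $t\le i\le t+N$. Lemma~\ref{lem.fast} gives $\phi_t>\phi_*-\epsilon$. By \eqref{eq.Lambda}, \eqref{eq.margin}, and \eqref{eq.transversal},
\[
w_t\ge\min\{\lambda_k\phi_t,\ b_k/\sigma_\tau\}\ge W+2m .
\]
Hence \eqref{eq.slow} gives $e_{t+1}\le(1-\mu\rho_t)e_t-\rho_t(2m-K\rho_t)$, and so
\[
e_{t+1}+m\le(1-\mu\rho_t)(e_t+m).
\]
In particular $e_{t+1}\le\delta/2$, so this inequality holds for all $t\ge\tau$. Since $\sum_t\rho_t=\infty$, we have $\limsup_te_t\le-m$. Then \eqref{eq.fast} gives $\phi_{t+1}\le\phi_t-m$ for all large $t$, which is impossible.
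\end{proof}

\subsection{Reversal of the rates}

\begin{theorem}[Reversal under strong $(M,r)$-growth]\label{thm.main}
Let $r\in\,]0,1/2]$, let $L\in\N_{\ge2}\cup\{\infty\}$, and let $g_0$ be admissible and unbounded. There is an instance $(\cC,f)$ of the form \eqref{eq.instance} that satisfies the strong $(M,r)$-growth property for some $M>0$ and has the following property. For every $\xx^{(0)}\in\cC$, either $\xx^{(1)}$ is optimal for all admissible rules, or both statements below hold for Algorithm~\ref{alg.fw} with step-sizes \eqref{eq.rule}.
\begin{enumerate}
\item[(a)] If $g\equiv\ell$ for an integer $2\le\ell\le L$, then $\subopt_t$, $\primaldual_t$, and $\gap_t$ are all $\Theta(t^{-\ell})$.
\item[(b)] If $g\equiv\ell$ for an integer $\ell>L$, or if $g\ge g_0$ is admissible, then
\[
\subopt_t=\Theta\big(\eta_t^{\frac1{1-r}}\big)\qquad\text{and}\qquad\min_{\xx\in\conv\{\vv^{(0)},\dots,\vv^{(t)}\}}\subopt(\xx)=\Theta\big(\eta_t^{\frac1{1-r}}\big).
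\]
\end{enumerate}
The implied constants may depend on the instance, on $g$, and on $\xx^{(0)}$. If $L<\infty$ and $r$ is rational, the instance is semialgebraic.

In particular, for $L=\infty$ and $g_0(t)=2+\log(t+1)$, every fixed rule converges as $\Theta(t^{-\ell})$ and the log-adaptive rule converges as $\Theta((\log t/t)^{\frac1{1-r}})$.
\end{theorem}
\begin{proof}
Choose integers $T_k\ge1$ with $g_0(T_k-1)\ge k$. Set $b_k=0$ for $k>L$. For $2\le k\le L$, choose non-increasing $b_k\in\,]0,2^{-k}]$ such that \eqref{eq.xi} holds and
\begin{equation}\label{eq.bk}
(8b_k/\beta_*)^{1/\kappa}\le\min\{\bar\rho_k,\ \bar\rho_{k+1},\ 2/T_{k+1}\}.
\end{equation}
Strong growth holds by Lemma~\ref{lem.instance}. If $L<\infty$, then $\Lambda$ is piecewise linear with finitely many pieces, which gives the claim on semialgebraicity. If $F_0=0$, then $\xx^{(1)}$ is optimal, so let $F_0>0$.

Suppose for the moment that $\tau<\infty$, and let $(S_k)$ be the statement $\sigma_\tau\le8b_k/\beta_*$. Statement $(S_2)$ holds because $b_2\ge y_\tau\ge\sigma_\tau\beta_*/2$. If $(S_k)$ holds, then $k\le L$, and \eqref{eq.bk} gives $\rho_\tau\le\min\{\bar\rho_k,\bar\rho_{k+1}\}$ and $\tau\ge2/\rho_\tau\ge T_{k+1}$. By Lemma~\ref{lem.fold}(a),
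\begin{equation}\label{eq.chain}
(S_k)\ \text{ and }\ g(\tau-1)\ge k+1\quad\Longrightarrow\quad(S_{k+1}).
\end{equation}

\emph{Proof of (a).} Suppose that $\tau=\infty$. Then $0<y_t\le\lambda F_t$ for all $t\ge1$ by Lemma~\ref{lem.cone}. Since $F_t\le\sigma_t\to0$ and $b_\ell>0$, inequality \eqref{eq.Lambda} gives $\Lambda(F_t)\ge\lambda_\ell F_t\ge(\lambda_\ell/\lambda)y_t$ for large $t$. Therefore
\[
y_{t+1}\ge\Big(1-\frac\kappa{\ell+1/2}\,\eta_t\Big)y_t,\qquad\text{and so}\qquad y_t=\Omega\big(t^{-\frac{\kappa\ell}{\ell+1/2}}\big).
\]
This contradicts $y_t\le\sigma_t=(\ell/t)^\kappa$. Hence $\tau<\infty$, and \eqref{eq.chain} yields $(S_\ell)$. Thus $\rho_\tau\le\bar\rho_\ell$, and Lemma~\ref{lem.fold}(b) gives $F_T=0$ for some $T\geq1$. We have $z_T>0$ because $z_1\ge F_0^{1+\nu}/p>0$ and $z_{t+1}\ge(1-\eta_t)z_t$. Now \eqref{eq.absorbed} and \eqref{eq.fixed} prove (a).

\emph{Proof of (b).} Suppose that $\tau<\infty$. If $g\equiv\ell>L$, then \eqref{eq.chain} yields $(S_\ell)$, which is false since $b_\ell=0$. If $g\ge g_0$, then $(S_k)$ implies $g(\tau-1)\ge g_0(T_{k+1}-1)\ge k+1$. Hence every $(S_k)$ holds, which is false since $b_k\to0$. Thus $\tau=\infty$.

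By Lemma~\ref{lem.cone}, identity \eqref{eq.sum}, and $\phi_t\le\theta$, we have for all $t\ge1$
\[
(1+2\lambda)\phi_{t+1}\ge q_tH(\phi_t)\ge q_t(1-\theta^{1-\nu})\phi_t^\nu .
\]
Multiplying by $\sigma_{t+1}$ gives $F_{t+1}\ge c_1\eta_tF_t^\nu$ with $c_1=(1-\theta^{1-\nu})/(1+2\lambda)$. As $\eta_t$ is non-increasing, the ratios $Q_t=F_t/(c_1\eta_t)^\kappa$ satisfy $Q_{t+1}\ge Q_t^\nu$. Thus $Q_t\ge\min\{1,Q_1\}>0$. In the other direction, $F_t\le\min\{1,\rho_t^\kappa\}\le(2\eta_t)^\kappa$.

Let $d=\frac1{1-r}\le2$. By Lemma~\ref{lem.instance}, there are $c_2,c_3>0$ with
\[
c_2\eta_t^d\le v_z^{(t)}\le c_3\eta_t^d\qquad\text{for all }t\ge0 .
\]
Consequently $f\ge z\ge c_2\eta_t^d$ on $\conv\{\vv^{(0)},\dots,\vv^{(t)}\}$. This set contains $\xx^{(t)}$ for $t\ge1$, which proves both lower bounds.

For large $t$ we have $g(t)\ge3$, and so $\eta_{t+1}^d=\eta_t^d(1+\gamma_t\eta_t)^{-d}\ge\eta_t^d(1-\frac23\eta_t)$. Since $z_{t+1}\le(1-\eta_t)z_t+c_3\eta_t^{1+d}$, induction gives $z_t\le A\eta_t^d$ for a sufficiently large $A\ge3c_3$. Finally, $F_t^2\le F_t^{1+\nu}=\cO(\eta_t^d)$, so $\subopt_t=\cO(\eta_t^d)$.
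\end{proof}

For finite $L$ and $r<1/2$, the parameter $\ell=L$ has a strictly better exponent than every other fixed rule and than the log-adaptive rule. For example, $L=2$ and $r=1/101$ give the rate $\Theta(t^{-2})$ for $\eta_t=\frac2{t+2}$ and the rate $\Theta(t^{-1.01})$ for every $\ell\ge3$.

\section{Strongly convex setting}\label{sec.sc}

The objective in \eqref{eq.instance} is linear on the absorbing cone. We now show that strong convexity does not restore the expected ordering for the last iterate. Let
\begin{equation}\label{eq.scf}
f(u,y,z)=\exp\big(z+\tfrac12u^2+\tfrac12y^2\big).
\end{equation}
Its gradient is $f\cdot\mathbf a$ with $\mathbf a=(u,y,1)$. Its Hessian $f\cdot(\mathbf a\mathbf a^\top+\operatorname{diag}(1,1,0))$ is positive definite, so $f$ is smooth and strongly convex on every compact convex set.

\begin{theorem}[Strongly convex objective]\label{thm.sc}
Let $f$ be as in \eqref{eq.scf}, and let $g_0$ be admissible and unbounded. There is a compact convex set $\cC\subseteq\R^3$ with non-empty interior such that the following holds for Algorithm~\ref{alg.fw} with step-sizes \eqref{eq.rule}.
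\begin{enumerate}
\item[(a)] If $g\equiv\ell\in\N_{\ge2}$, then $\subopt_t=\cO(t^{-\ell})$, uniformly over all starting points with $u_0\ne0$.
\item[(b)] If $g\ge g_0$ is admissible and $u_0$ lies outside a countable set depending on $g$, then $\subopt_{t+1}\ge\eta_t^2/2$ for infinitely many $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S_t=\sum_{i<t}\frac{g_0(i)}{i+g_0(i)}$ and $\epsilon_t=e^{-S_t/2}$. Since $S_t/\log t\to\infty$, the sequence $\epsilon_t$ decays faster than every power of $t$. Define
\[
\Psi(s)=\sum_{t\ge t_0}2(t+2)\frac{s\epsilon_t}{s+\epsilon_t}\qquad(s\in[0,1]),
\]
with $t_0$ so large that $\Psi(1)\le\frac12$. This function is continuous, increasing, and strictly concave. Each fraction lies between $\frac12\min\{s,\epsilon_t\}$ and $\min\{s,\epsilon_t\}\le s^{\ell/(\ell+1)}\epsilon_t^{1/(\ell+1)}$. Hence there are constants $A_\ell$ with
\begin{equation}\label{eq.Psi}
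\Psi(s)\le A_\ell\,s^{\frac\ell{\ell+1}}\ \text{ for all }s,\qquad\Psi(s)\ge(t+2)s\ \text{ for }t\ge t_0\text{ and }s\le\epsilon_t .
\end{equation}
Let
\[
\cC=\conv\big\{\mathbf 0,(\pm\tfrac12,1,0)\big\}+\big\{(u,0,z):|u|\le\Psi(1),\ \chi_\Psi(|u|)\le z\le1\big\}.
\]
On $\cC$ we have $|u|\le1$ and $y,z\in[0,1]$. The origin is optimal, and $y^2/2\le\subopt=\cO(z+u^2+y^2)$. The LMO acts on the two summands separately. If $(u_t,y_t)\ne(0,0)$, then Lemma~\ref{lem.response} gives
\begin{equation}\label{eq.scdyn}
u_{t+1}=(1-\eta_t)u_t-\eta_t\sgn(u_t)\big(\Psi(|u_t|)+\iota_t/2\big),\qquad y_{t+1}=(1-\eta_t)y_t+\eta_t\iota_t,
\end{equation}
and $v_z^{(t)}\le|u_t|\Psi(|u_t|)$. Here $\iota_t\in\{0,1\}$ equals $1$ if $|u_t|>2y_t$ and $0$ if $|u_t|<2y_t$. We call step $t$ a \emph{kick} if $\iota_t=1$.

\emph{Proof of (a).} All constants here are independent of the starting point. If step $0$ is not a kick, then $y_1=0\ne u_1$, and step $1$ is a kick. In both cases, \eqref{eq.fixed} gives $y_t\ge c_\ell t^{-\ell}$ for all $t\ge2$, with $c_\ell>0$. By \eqref{eq.scdyn}, $|u_{t+1}|\le\max\{(1-\eta_t)|u_t|,\eta_t\}$. Induction and \eqref{eq.fixed} give $|u_{t+1}|\le\eta_t$. After a kick we have $y_{t+1}\ge\eta_t\ge|u_{t+1}|$, so two kicks never occur in a row.

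Suppose that step $t\geq2$ is not a kick. Then $|u_{t+1}|=|(1-\eta_t)|u_t|-\eta_t\Psi(|u_t|)|$. On the one hand,
\[
(1-\eta_t)|u_t|-\eta_t\Psi(|u_t|)<2y_{t+1},
\]
because $|u_t|\le2y_t$, $y_t>0$, and $\Psi$ is positive on $]0,1]$. On the other hand, \eqref{eq.Psi} gives
\[
\eta_t\Psi(|u_t|)-(1-\eta_t)|u_t|\le\sup_{s\ge0}\Big(\frac{\ell A_\ell}t\,s^{\frac\ell{\ell+1}}-s\Big)\le\Big(\frac{\ell A_\ell}t\Big)^{\ell+1}.
\]
The right side is less than $2y_{t+1}$ for all $t$ beyond some $T_\ell$. Thus, beyond $T_\ell$, a step that is not a kick is followed by another one. It follows that there are no kicks after time $T_\ell+2$.

From then on, $|u_t|\le2y_t=\cO(t^{-\ell})$, and \eqref{eq.Psi} gives $v_z^{(t)}=\cO(t^{-\ell-1})$. Hence $z_{t+1}\le(1-\eta_t)z_t+\cO(t^{-\ell-2})$. By \eqref{eq.fixed}, $z_t=\cO(t^{-\ell})$, which proves (a).

\emph{Proof of (b).} For each sign of $u_t$ and each value of $\iota_t$, the map $u_t\mapsto u_{t+1}$ is strictly convex or strictly concave, and so is at most two-to-one. Therefore only countably many values of $u_0$ can lead to $u_t=0$ for some $t$. Exclude these values, and suppose that there are finitely many kicks. For large $t$, we then have $|u_t|\le2y_t=\cO(e^{-S_t})$, and so $|u_t|\le\epsilon_t$. By \eqref{eq.Psi} and $\eta_t\ge\frac2{t+2}$,
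\[
|u_{t+1}|\ge\eta_t\Psi(|u_t|)-|u_t|\ge|u_t|>0 .
\]
This contradicts $u_t\to0$. Hence there are infinitely many kicks, and each gives $\subopt_{t+1}\ge y_{t+1}^2/2\ge\eta_t^2/2$.
\end{proof}

\section{Polytope setting}\label{sec.box}

We finally drop the form \eqref{eq.rule} and Assumption A1, and keep only the monotonicity of the step-sizes.

\begin{theorem}[Arbitrary non-increasing step-sizes]\label{thm.box}
Let $(\bar\eta_t)_{t\in\N}$ be a non-increasing sequence in $]0,1]$, and let $\cC=[-1,1]\times[0,1]$. There are a convex $C^\infty$ function $f$ on a neighborhood of $\cC$ and a finite exponent $B$ such that the following holds for Algorithm~\ref{alg.fw}.
\begin{enumerate}
\item[(a)] If $\eta_t=\frac\ell{t+\ell}$ with $\ell\in\N_{\ge2}$, then $\subopt_t=\Theta(t^{-2\ell})$, uniformly over all starting points.
\item[(b)] If $\eta_t=\bar\eta_t$, then $\limsup_{t\to\infty}t^B\subopt_t>0$ from every starting point.
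\end{enumerate}
If $\sum_{i<t}\bar\eta_i/\log t\to\infty$, as holds for every unbounded admissible $g$, then (b) holds with $B=2$, and $\subopt_{t+1}\ge\bar\eta_t^2/2$ for infinitely many $t$.
\end{theorem}
\begin{proof}
Let $S_t=\sum_{i<t}\bar\eta_i$. Set $\epsilon_t=e^{-S_t/2}$ if $S_t/\log t\to\infty$, and $\epsilon_t=e^{-t}$ otherwise. Let $\psi$ be an even convex $C^\infty$ function that vanishes exactly on $[-1,1]$, satisfies $\psi(2)=1$, and has compactly supported second derivative. Define
\[
\zeta(u)=\sum_{t\ge1}\epsilon_t\,\psi(4t^2u),\qquad f(u,y)=\tfrac12\big(y-\zeta(u)\big)^2+2\zeta(u).
\]
Since $\epsilon_t$ decays faster than every power of $t$, the function $\zeta$ is $C^\infty$, and it vanishes at $0$ together with all its derivatives. It is even, convex, and positive for $u\ne0$, and $\zeta(\frac1{2t^2})\ge\epsilon_t$.

We have $\partial_{yy}f=1$ and $\det\nabla^2f=(2+\zeta-y)\zeta''$, so $f$ is convex on $\{y<2\}$. On $\cC$ we have $y^2/2\le f\le y^2/2+\cO(\zeta(u))$, so the origin is optimal. The gradient is $\big((2+\zeta-y)\zeta',\ y-\zeta\big)$. The LMO therefore returns $(s_t,\iota_t)$, where $s_t\in\{\pm1\}$ satisfies $s_tu_t\le0$, and $\iota_t\in\{0,1\}$ equals $1$ if $y_t<\zeta(u_t)$ and $0$ if $y_t>\zeta(u_t)$. Again, we call step $t$ a kick if $\iota_t=1$.

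\emph{Proof of (a).} We have $|u_1|=1$. Whether or not step $1$ is a kick, $y_2\ge\min\{\eta_1,(1-\eta_1)\zeta(1)\}$. Hence $y_t\ge c_\ell t^{-\ell}$ for all $t\ge2$, with $c_\ell>0$. As in Theorem~\ref{thm.sc}, $|u_t|\le\eta_{t-1}$, and so $\zeta(u_t)=\cO(t^{-2\ell})$. Thus there are no kicks after a time that is independent of the starting point. It follows that $y_t=\Theta(t^{-\ell})$ and $\subopt_t=\Theta(t^{-2\ell})$.

\emph{Proof of (b).} There are two cases.
\begin{enumerate}
\item There are infinitely many kicks. A kick at step $i$ gives $y_{i+1}\ge\eta_i$, so $\subopt_{i+1}\ge\eta_i^2/2$. Let $n=\lfloor1/(2\eta_i)\rfloor$ and $t=i+1+n$. Since the step-sizes are non-increasing,
\[
y_t\ge\eta_i(1-n\eta_i)\ge\frac{\eta_i}2\ge\frac1{4t}.
\]
Thus $\limsup_tt^2\subopt_t\ge1/32$.
\item There are finitely many kicks. For large $t$, we have $y_{t+1}=(1-\eta_t)y_t$ and $y_t\ge\zeta(u_t)$. The identity $\eta_ts_t=u_{t+1}-(1-\eta_t)u_t$ gives $\max\{|u_t|,|u_{t+1}|\}\ge\eta_t/2$. Therefore
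\begin{equation}\label{eq.floor}
0<\zeta(\eta_t/2)\le y_t=\cO(e^{-S_t})\qquad\text{for large }t.
\end{equation}
Suppose that $S_t/\log t\to\infty$. Then $\eta_t\ge t^{-2}$ infinitely often. For these $t$ we have $\zeta(\eta_t/2)\ge e^{-S_t/2}$, which contradicts \eqref{eq.floor}. So this case occurs only if there is $A\ge1$ with $S_t\le A\log t$ infinitely often. Then $\eta_t\to0$, so $y_t=\Omega(e^{-2S_t})$ and $\limsup_tt^{4A}\subopt_t>0$.
\end{enumerate}
We take $B=2$ if $S_t/\log t\to\infty$, and $B=4A$ otherwise.
\end{proof}

\begin{remark}[A polynomial example]
The same proof applies with $\zeta(u)=u^4$ and $\ell=2$, that is, to
\[
\min\big\{\tfrac12(y-u^4)^2+2u^4:\ |u|\le1,\ 0\le y\le1\big\}.
\]
From every starting point, $\eta_t=\frac2{t+2}$ gives $\subopt_t=\Theta(t^{-4})$. For the log-adaptive rule, $\zeta(\eta_t/2)\ge(t+2)^{-4}$ contradicts \eqref{eq.floor}, so its error is $\Omega((\log t/t)^2)$ infinitely often.
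\end{remark}

\section{Discussion}

The guarantees of \cite{WPP25b} favor the log-adaptive rule, and our results do not affect them. What we have shown is that this ordering does not carry over to individual instances, even under the strong growth property. Letting $g$ grow more slowly does not help, and no non-increasing sequence of step-sizes is competitive with all fixed rules on all instances.

Our instances are worst-case constructions. We have not optimized the scales $b_k$, so the reversal in Theorem~\ref{thm.main} may set in very late for large $\ell$. Two questions remain open. First, Theorem~\ref{thm.sc} gives a reversal only along a subsequence, and we do not know whether a strongly convex objective allows one at every iterate. Second, Theorem~\ref{thm.box} uses monotonicity, and we do not know whether a non-monotone or randomized open-loop rule can compete with all fixed rules in the last iterate.

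\end{document}
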